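# Log-ratio games recover sparse correlations among log-normal taxa despite detection limits and unknown sampling fractions

Claude

*Autonomous unpublished manuscript*

Many zeros in microbiome data occur because a taxon falls below a detection limit, and whether it does depends on the unknown sampling fraction of the specimen. The guarantee for the SECOM correlation estimator, an entrywise error of order $\sqrt{\log d/n}$ for $d$ taxa and $n$ samples, treats zeros as uninformative and sampling fractions as accurately estimated. Here we remove both restrictions for nondegenerate log-normal abundances with bounded variances, known detection limits, and sampling fractions independent of the abundances. Suppose that each taxon is uncorrelated with at least about three quarters of the others, and is detected together with each of these in at least a fraction $\delta$ of samples. We estimate the covariances and correlations of all pairs co-detected that often with error of order $\log(e/\delta)\sqrt{\log d/(n\delta)}$. For covariances this rate, capped at a constant, is minimax for all $n$, $d\ge7$ and $\delta\le1/2$. For correlations it is minimax when $\delta$ is fixed or polynomially small in $d$, and within a factor of order $(\log d)^{1/3}$ otherwise. At fixed $\delta$, a variant covers readings normalized to a library size, with an extra error governed by the share of undetected taxa.

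---

Members of a microbial community compete with and depend on one another, and the correlation matrix of their log abundances is a natural first summary of these relationships. Sequencing does not measure abundances directly. Each reading is multiplied by an unknown sampling fraction, specific to the specimen, and an unknown efficiency, specific to the taxon. Lin, Eggesbø and Peddada [1] introduced Sparse Estimation of Correlations among Microbiomes (SECOM), which estimates and subtracts both effects. Their Theorem 1 states an entrywise error of $O_p(\sqrt{\log d/n})$, and their Theorem 3 converts this into a Frobenius bound.

Three difficulties remain. First, that analysis takes the presence of a taxon to carry no information about its abundance. Under a detection limit, however, it is the low readings that vanish. Correlations computed from complete pairs then describe a truncated distribution, and the truncation point moves with the unknown sampling fraction.

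Second, the sampling fractions are estimated by averaging over taxa, and the error of this step does not appear in the bound. It does not vanish as samples accumulate. Even with no zeros and uncorrelated taxa, some SECOM correlation always has magnitude at least $1/(d-1)$ (Remark 1).

Third, the frequency with which two taxa are seen together is treated as a constant. For rare taxa this frequency largely determines the attainable accuracy.

Earlier guarantees treat these issues separately. Compositional covariance estimators [2,3] allow unknown sample scales but are analyzed for positive data. Estimators for incomplete data [4,5] assume uninformative zeros. Estimators for censored Gaussian and copula models [6–8] allow informative zeros but have no sample-specific shift. Honoré [9] derived moment equations that allow both censoring and such shifts, but gave no error bounds.

In this work, we obtain a finite-sample bound that addresses all three difficulties for log-normal abundances, together with lower bounds. The variance of each log-ratio is estimated as the value of a small zero-sum game. This avoids estimating any sampling fraction and requires no rank condition on the moment equations. The assumptions and theorems are stated in the Methods, and the proofs are in the Supplementary Methods.

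## Results

### Accuracy under detection limits

Let $\mathcal E$ be the set of pairs of taxa detected together in at least a fraction $\delta$ of samples, in expectation, and put $L=\log(e/\delta)$. Suppose that abundances are log-normal and nondegenerate, the limits are known, and the sampling fractions are independent of the abundances (Assumptions 1 and 2). Then the log-ratio variances of all pairs in $\mathcal E$ can be estimated with error of order

$$L\sqrt{\frac{\log d}{n\delta}}.$$

No sparsity is needed for this step, and the sampling fractions and efficiencies may be arbitrarily large or small.

The same rate holds for covariances and correlations if each taxon has at most $(d-3)/4$ partners that are correlated with it or rarely detected with it (Assumption 3 and Theorem 1). At fixed $\delta$ this is the rate stated in ref. 1, now with informative zeros and with no requirement that $d$ grow.

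### The price of a detection limit

When all zeros are uninformative, the optimal rate is $\sqrt{\log d/(n\delta)}$, capped at a constant. Theorem 2 shows that, for covariances under Assumptions 1–3, a detection limit multiplies this rate by exactly the order $L$, subject to the same cap. For correlations the upper and lower bounds match when $\delta$ is bounded away from zero or is at most a fixed negative power of $d$. They never differ by more than a factor of order $(\log d)^{1/3}$.

### Readings normalized to a library size

If the readings must sum to a given library size, the sampling fraction depends on all the abundances. Theorem 3 treats this case for log-normal abundances and pairs that exceed their limits by a fixed margin in a fixed fraction of samples. The error is of order $\sqrt{\log d/n}+\zeta$, where $\zeta$ measures the share of the community held by undetected taxa. The bound holds even if a few taxa dominate the community.

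## Discussion

The nuisance parameters in the censored moment equations need not be estimated well. The estimating function is symmetric in two copies of the nuisance parameter, and is nearly constant in one copy when the other is correct. Its max–min value therefore recovers the target.

Log-normality is a real restriction. Some model for the lower tail is unavoidable, because the distribution below the limits can otherwise be altered without changing the data. The model also ignores the rounding and sampling noise of small counts, so in practice the limits should be placed where these are negligible. The estimator uses a known variance bound and a chosen $\delta$, and its constants have not been optimized. We report no numerical experiments.

Three questions are left open. The correlation rate is not determined exactly for intermediate $\delta$. We do not show that the term $\zeta$ is necessary. Finally, the lower bound with the product $L\sqrt{\log d}$ uses pairs outside $\mathcal E$, as Assumption 3 permits, so a smaller rate may be possible when $\delta$ is small and every pair lies in $\mathcal E$.

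## Methods

### Related methods

**Compositional estimators.** Aitchison's variation matrix [10] collects the variances of log-ratios. SparCC [11] recovers correlations from it under sparsity. COAT [2] thresholds the centered log-ratio covariance, and its error includes a term of order $s_0/d$, where $s_0$ is the row sparsity. Molstad, Ekvall and Suder [3] fit the variation matrix by penalized least squares.

**Censored Gaussian estimators.** Bhattacharyya et al. [7] estimate a coordinatewise censored Gaussian pair by pair, using the algorithm of ref. 6 and a constant lower bound on co-detection. Their samples share one mean vector.

**Moment equations and games.** Honoré [9] used Gaussian integration by parts to eliminate fixed effects from censored panel data, and proposed instrumental-variable estimation. Identity (7) below is his identity with different test functions. Weights that vanish at a boundary are familiar from score matching [12]. Bracketing a target between max–min and min–max values appears in off-policy evaluation [13], and ref. 14 studies well-identified functionals of weakly identified nuisance parameters. Our contributions are the symmetric game (3), its uniform error bounds, and the lower bounds.

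### Model set-up

For sample $i=1,\dots,n$ and taxon $j=1,\dots,d$, the log reading follows the model of ref. 1,

$$o_{ij}=s_i+c_j+a_{ij}.\tag{1}$$

Here $s_i$ is the log sampling fraction, and the unknown constant $c_j$ combines the log efficiency and the mean log abundance. The vector $a_i$ is the centered log abundance, including measurement error. Its covariance matrix is $\Sigma=[\sigma_{lm}]$ and its correlation matrix is $R=[\rho_{lm}]$, the target of Theorems 1 and 3 of ref. 1. The variation matrix has entries $T_{lm}=\sigma_{ll}+\sigma_{mm}-2\sigma_{lm}$.

Zeros have two sources. Taxa outside a random set $U_i$ drop out, and readings at or below a known limit $t_{ij}\in[-\infty,\infty)$ are lost. We observe

$$M_{ij}=\mathbf 1\{j\in U_i,\ o_{ij}>t_{ij}\},$$

and we observe $o_{ij}$ when $M_{ij}=1$. The two kinds of zero are not distinguished. The triples $(a_i,s_i,U_i)$ are independent across samples.

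Fix $K\ge3$ and $0<\delta\le1/2$. Throughout, $C$ and $\gamma$ denote positive constants that depend only on $K$ and may change from line to line.

**Assumption 1. Log-normal abundances.** $a_i\sim N(0,\Sigma)$, with $K^{-1}\le\sigma_{jj}\le K$ and $\rho_{lm}\ge-1+K^{-1}$.

**Assumption 2. Independent sampling fractions.** The pair $(s_i,U_i)$ is independent of $a_i$. Its law is otherwise arbitrary and may vary with $i$. In particular, the $s_i$ may be any fixed numbers, as in ref. 1.

Define

$$\delta_{lm}=\frac1n\sum_{i=1}^nP(M_{il}=M_{im}=1),\qquad \mathcal E=\{(l,m):l\ne m,\ \delta_{lm}\ge\delta\}.$$

For a matrix $A$, let $\|A\|_{\mathcal E}$ be its largest absolute entry over $\mathcal E$ and the diagonal. Call $m\ne l$ *exceptional* for $l$ if $\sigma_{lm}\ne0$ or $(l,m)\notin\mathcal E$.

**Assumption 3. Few exceptional partners.** $d\ge7$, and each taxon has at most $k=\lfloor(d-3)/4\rfloor$ exceptional partners.

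**Remark 1.** With no zeros, SECOM's corrected readings satisfy $\sum_jw_j\hat y_{ij}=0$ for its positive weights $w_j$. Its sample covariances therefore satisfy $\sum_mw_m\hat\sigma_{lm}=0$ for every $l$. Choosing $l$ to maximize $w_l\hat\sigma_{ll}^{1/2}$ gives $\sum_{m\ne l}|\hat\rho_{lm}|\ge1$. When $R=I$, the entrywise error is thus at least $1/(d-1)$ for every $n$. The rate in ref. 1 implicitly requires $d$ to grow with $n$.

### Estimation of correlation coefficients

Let $\chi(x)=6x^5-15x^4+10x^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right, including $+\infty$. This function has two bounded continuous derivatives.

Fix $l<m$. For $v\in\mathbb R^d$, put $\partial_v=v_l\,\partial/\partial o_{il}+v_m\,\partial/\partial o_{im}$. If both taxa are detected in sample $i$, define $D_i=o_{il}-o_{im}$ and

$$\begin{aligned}
g_i&=\chi\big(\sqrt L(o_{il}-t_{il})\big)\,\chi\big(\sqrt L(o_{im}-t_{im})\big),\\
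b_i(v)&=D_ig_i-\partial_vg_i,\\
h_i(v,w)&=D_i^2g_i-D_i(\partial_vg_i+\partial_wg_i)+\partial_v\partial_wg_i.
\end{aligned}\tag{2}$$

Otherwise set $g_i$, $b_i$ and $h_i$ to zero. With bars denoting averages over the $n$ samples and $\mathcal V=[-2K,2K]^d$, let

$$S(v,w)=\frac{\bar h(v,w)}{\bar g}-\frac{\bar b(v)\,\bar b(w)}{\bar g^{\,2}},\qquad 
\hat T_{lm}=\hat T_{ml}=\max_{v\in\mathcal V}\min_{w\in\mathcal V}S(v,w).\tag{3}$$

Clip $\hat T_{lm}$ to $[0,4K]$. Set it to zero if $\bar g=0$, and put $\hat T_{ll}=0$. The function $S$ is affine in each argument and involves only coordinates $l$ and $m$. Hence (3) is the value of a $4\times4$ matrix game on the corners of a square.

To pass to covariances we use a repeated median, in the manner of Siegel [15]:

$$\hat\sigma_{ll}=\operatorname*{med}_{m\ne l}\ \operatorname*{med}_{u\ne l,m}\frac{\hat T_{lm}+\hat T_{lu}-\hat T_{mu}}2,\tag{4}$$

clipped to $[K^{-1},K]$. For $l\ne m$, set

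$$\hat\sigma_{lm}=\frac{\hat\sigma_{ll}+\hat\sigma_{mm}-\hat T_{lm}}2,\qquad \hat\rho_{lm}=\frac{\hat\sigma_{lm}}{\sqrt{\hat\sigma_{ll}\hat\sigma_{mm}}},$$

and put $\hat\rho_{ll}=1$. The procedure takes $O(nd^2+d^3)$ operations and does not need to know $\mathcal E$.

**Theorem 1.** Let $0<\alpha<1$ and $\varepsilon=L\sqrt{\log(d/\alpha)/(n\delta)}$.

(a) Under Assumptions 1 and 2, with probability at least $1-\alpha$,
$$\|\hat T-T\|_{\mathcal E}\le C\min(1,\varepsilon).$$

(b) If Assumption 3 also holds, then on the same event
$$\|\hat\Sigma-\Sigma\|_{\mathcal E}+\|\hat R-R\|_{\mathcal E}\le C\min(1,\varepsilon).$$

(c) If every $t_{ij}=-\infty$, then (a) and (b) hold with $L$ replaced by $1$ in $\varepsilon$. In this case Assumptions 1 and 2 may be replaced by the following: the $a_i$ are identically distributed and centered, $E\exp(a_{ij}^2/K)\le2$, $\sigma_{jj}\ge K^{-1}$, and $U_i$ is independent of $a_i$. The $s_i$ may then depend on the $a_i$ in any way.

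The counterpart of the Frobenius bound in ref. 1 follows at once.

**Corollary 1.** Under the conditions of Theorem 1(b), suppose that every pair lies in $\mathcal E$ and that $R$ has $q$ nonzero off-diagonal entries. Let $\hat R^\tau$ soft-threshold the off-diagonal entries of $\hat R$ at $\tau=C\varepsilon$, with $C$ from Theorem 1(b). With probability at least $1-\alpha$, it has no false nonzero entry and $\|\hat R^\tau-R\|_F^2\le4q\tau^2$.

Indeed, on that event true zeros are estimated as zero and every other entry has error at most $2\tau$.

**Remark 2.** The sparsity condition of ref. 1 concerns an average and is not comparable with Assumption 3. It makes $\bar\sigma=d^{-2}\sum_{l,m}\sigma_{lm}$ tend to zero, and Theorem 1(a) gives a bound in that setting too. Suppose every pair lies in $\mathcal E$, and let $H=I-\mathbf 1\mathbf 1^{\mathsf T}/d$. As in ref. 2, $-HTH/2=H\Sigma H$. By Cauchy–Schwarz, each entry of $H\Sigma H-\Sigma$ is at most $2\sqrt{K\bar\sigma}+\bar\sigma$ in magnitude. Hence $-H\hat TH/2$ estimates $\Sigma$ with entrywise error at most $C(\varepsilon+\sqrt{\bar\sigma})$.

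### Limits on the accuracy of any estimator

**Theorem 2.** Let $n\ge1$, $d\ge7$, $0<\delta\le1/2$, and all $t_{ij}=0$. Take suprema over all models satisfying Assumptions 1–3. For any estimators $\check\Sigma$ and $\check R$,

$$\sup P\left(\|\check\Sigma-\Sigma\|_{\mathcal E}\ge\gamma\min\left\{1,\ L\sqrt{\frac{\log d}{n\delta}}\right\}\right)\ge\frac14,$$

$$\sup P\left(\|\check R-R\|_{\mathcal E}\ge\gamma\min\left\{1,\ \sqrt{\frac{\log d+L^2\min(L,\log d)}{n\delta}}\right\}\right)\ge\frac14.$$

If instead all $t_{ij}=-\infty$, both statements hold with the rate $\min\{1,\sqrt{\log d/(n\delta)}\}$.

For correlations, the squared ratio of the upper rate to the lower rate is at most $1$ when $L\ge\log d$. Otherwise it is at most $\min\{L^2,(\log d)/L\}\le(\log d)^{2/3}$. This gives the comparisons stated in the Results.

### Estimation from readings normalized to a library size

**Assumption 4. Given library sizes.** The readings are $o_{ij}=\log(N_ip_{ij})$, where

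$$p_{ij}=\frac{e^{c_j+a_{ij}}}{\sum_ue^{c_u+a_{iu}}}.$$

The library size $N_i$ is observed, and $(N_i,U_i)$ is independent of $a_i$.

In this subsection, $\delta_{lm}$ counts a sample only if both taxa are detected and both log readings exceed their limits by at least $1$. The set $\mathcal E$ and Assumption 3 are read accordingly.

Let $e_j$ be the coordinate vectors, and let $r\le d$ be a known integer bounding the number of nonzero entries of each $\Sigma(e_l-e_m)$. The choice $r=d$ is always valid. Let $\zeta_i$ be the sum of the $r$ largest entries of $\big((1-M_{ij})p_{ij}\big)_j$, and put $\zeta^2=n^{-1}\sum_iE\zeta_i^2$.

We modify (2) and (3) as follows. Take

$$\mathcal V=\{v:\|v\|_\infty\le2K,\ \|v\|_1\le2Kr\}.$$

For a sample in which both taxa are detected, let $g_i=G(o_{il}-t_{il},\,o_{im}-t_{im})$, where $G(x,y)=\chi(x)\chi(y)$. Put $y(v)=(v_l-p_i\cdot v,\ v_m-p_i\cdot v)^{\mathsf T}$. The derivatives of $g_i$ with respect to $a_i$ in directions $v$ and $w$ are

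$$\begin{aligned}
\partial_vg_i&=\nabla G\cdot y(v),\\
\partial_v\partial_wg_i&=y(v)^{\mathsf T}\nabla^2G\,y(w)-(\nabla G\cdot\mathbf 1)\Big\{\sum_jp_{ij}v_jw_j-(p_i\cdot v)(p_i\cdot w)\Big\}.
\end{aligned}\tag{5}$$

In (5), replace $p_{ij}$ by the observable $\tilde p_{ij}=M_{ij}p_{ij}$, and call the resulting versions of (2) $\tilde b_i$ and $\tilde h_i$. Use these in (3), which can again be solved by linear programming, and then apply (4).

**Theorem 3.** Under Assumptions 1 and 4, with probability at least $1-\alpha$, the modified estimator satisfies

$$\|\hat T-T\|_{\mathcal E}\le\frac C{\delta^2}\left(\sqrt{\frac{\log(d/\alpha)}n}+\zeta\right).$$

If Assumption 3 also holds, the same bound applies to $\hat\Sigma$ and $\hat R$.

**Remark 3.** Suppose there are no dropouts, every limit is at most $\kappa$ reads, and every $N_i\ge N$. Then $\zeta\le r\kappa/N$. If each taxon is correlated with at most $s_0$ others, one may take $r=\min(d,2s_0+2)$.

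## Supplementary Methods

We use two standard facts.

*Gaussian integration by parts.* If $a\sim N(0,\Sigma)$, and $f$ is continuously differentiable with $f$ and $\nabla f$ of polynomial growth, then $E[(u\cdot a)f(a)]=E[\Sigma u\cdot\nabla f(a)]$.

*Bernstein's inequality* (ref. 16, Theorem 2.10). If the $X_i$ are independent and $\sum_iE|X_i|^\nu\le\nu!\,B^\nu n\eta$ for all integers $\nu\ge2$, then with probability at least $1-2e^{-z}$,

$$|\bar X-E\bar X|\le2B\sqrt{\eta z/n}+Bz/n.$$

A variable written without its sample index refers to a sample whose index is drawn uniformly from $\{1,\dots,n\}$. For example, $Eg=n^{-1}\sum_iEg_i$.

### Two deterministic lemmas

**Lemma 1.** If $S$ is symmetric and continuous on the compact set $\mathcal V\times\mathcal V$, then for any $v^*\in\mathcal V$ and any number $T$,

$$\Big|\max_v\min_wS(v,w)-T\Big|\le\max_w|S(v^*,w)-T|.$$

*Proof.* The max–min is at least $\min_wS(v^*,w)$. It is at most $\max_vS(v,v^*)$, which equals $\max_wS(v^*,w)$ by symmetry. ∎

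**Lemma 2.** Suppose that Assumption 3 holds, $K^{-1}\le\sigma_{jj}\le K$ for all $j$, and $\|\hat T-T\|_{\mathcal E}\le\epsilon$. Then $\|\hat\Sigma-\Sigma\|_{\mathcal E}\le2\epsilon$ and $\|\hat R-R\|_{\mathcal E}\le4K\epsilon$.

*Proof.* Let $m$ be nonexceptional for $l$. At most $2k<(d-2)/2$ indices $u$ are exceptional for $l$ or for $m$. For every other $u$, the three pairs are uncorrelated and lie in $\mathcal E$, so

$$(T_{lm}+T_{lu}-T_{mu})/2=\sigma_{ll}.$$

The inner median in (4) is therefore within $3\epsilon/2$ of $\sigma_{ll}$. More than half of the indices $m$ are nonexceptional, so the same is true of the outer median. Clipping does not increase the error. Hence $|\hat\sigma_{lm}-\sigma_{lm}|\le2\epsilon$ on $\mathcal E$. Finally,

$$|\hat\rho_{lm}-\rho_{lm}|\le K|\hat\sigma_{lm}-\sigma_{lm}|+\left|\sqrt{\frac{\sigma_{ll}\sigma_{mm}}{\hat\sigma_{ll}\hat\sigma_{mm}}}-1\right|\le2K\epsilon+\tfrac32K\epsilon,$$

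because a geometric mean lies between the two ratios that form it. ∎

### Proof of Theorem 1

Fix $(l,m)\in\mathcal E$. Write $T=T_{lm}\le4K$ and $\eta=\delta_{lm}\ge\delta$. Let $A$ be the event that both taxa are detected, so that $P(A)=\eta$. Put $v^*=\Sigma(e_l-e_m)$, which lies in $\mathcal V$.

**Step 1. Centering.** Replacing every $D_i$ by $D_i-\mu$ changes $b(v)$ to $b(v)-\mu g$, and changes $h(v,w)$ to $h(v,w)-\mu\{b(v)+b(w)\}+\mu^2g$. Substitution shows that $S$ is unchanged. We may therefore take $D_i=a_{il}-a_{im}\sim N(0,T)$. The function $S$ is symmetric, and

$$S(v^*,w)-T=\frac{\bar h(v^*,w)-T\bar g}{\bar g}-\frac{\bar b(v^*)\,\bar b(w)}{\bar g^{\,2}}.\tag{6}$$

**Step 2. Two exact moment identities.** Condition on $(s_i,U_i)$. The product of cutoffs in (2), and its first two derivatives, vanish whenever either reading is at or below its limit. Thus $g_i$ is a twice continuously differentiable function of $a_i$ with bounded derivatives, and $\partial_v$ is differentiation with respect to $a_i$ in direction $v$. Integration by parts gives

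$$E[D_if]=E[\partial_{v^*}f].\tag{7}$$

Apply (7) with $f=g_i$, and then with $f=D_ig_i-\partial_wg_i$. Since $\partial_{v^*}D_i=v_l^*-v_m^*=T$, we obtain

$$Eb_i(v^*)=0,\qquad E\{h_i(v^*,w)-Tg_i\}=0\quad\text{for all }w.\tag{8}$$

**Step 3. The weight keeps a constant share of the detected pairs.** We show that $Eg\ge\gamma\eta$. Let

$$Z=\frac{a_l/\sqrt{\sigma_{ll}}+a_m/\sqrt{\sigma_{mm}}}{\sqrt{2(1+\rho_{lm})}}\sim N(0,1).$$

For $j\in\{l,m\}$, write $a_j$ as a multiple of $Z$ plus a residual independent of $Z$. The coefficient of $Z$ is

$$\sqrt{\sigma_{jj}(1+\rho_{lm})/2}\ \ge\ 1/(\sqrt2K).$$

Condition on the sample index, on $(s,U)$ and on the two residuals. Then $A=\{Z>\xi\}$ for some $\xi\in[-\infty,\infty]$. Moreover $g=1$ on $\{Z>\xi+\beta\}$, where $\beta=\sqrt2K/\sqrt L$. Shifting the normal density and applying Jensen's inequality gives

$$Eg\ge E\big[\mathbf 1_Ae^{-\beta Z-\beta^2/2}\big]\ge\eta\exp\{-\beta E(Z\mid A)-\beta^2/2\}.$$

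For every $x>0$, Jensen's inequality also gives $e^{xE(Z\mid A)}\le e^{x^2/2}/\eta$. Optimizing over $x$ yields $E(Z\mid A)\le\sqrt{2\log(1/\eta)}\le\sqrt{2L}$. Hence $Eg\ge e^{-2K-K^2}\eta$.

**Step 4. An envelope.** Since $Ee^{D^2/(16K)}\le\sqrt2$ and $L\ge1$, Jensen's inequality gives

$$E\big[e^{D^2/(16KL)}\mid A\big]\le(\sqrt2/\eta)^{1/L}\le e.$$

Thus $Y=\mathbf 1_A(1+D^2/L)$ satisfies $EY^\nu\le\nu!\,C^\nu\eta$ for all integers $\nu\ge1$. For $v,w\in\mathcal V$ we have $|\partial_vg|\le C\sqrt L\,\mathbf 1_A$ and $|\partial_v\partial_wg|\le CL\,\mathbf 1_A$. Therefore

$$0\le g\le Y,\qquad|b(w)|\le C\sqrt L\,Y,\qquad|h(v^*,w)-Tg|\le CL\,Y.$$

**Step 5. Concentration.** Let $z\ge1$ and $\epsilon=\sqrt{z/(n\eta)}$. Suppose first that $\epsilon$ is below a sufficiently small constant depending on $K$.

Apply Bernstein's inequality to ten averages: those of $g$ and $b(v^*)$, and those of $b(w)$ and $h(v^*,w)-Tg$ at the four corners $(w_l,w_m)\in\{\pm2K\}^2$. The last two are affine in $w$, so the bounds extend to all of $\mathcal V$. By (8) and Steps 3 and 4, with probability at least $1-20e^{-z}$, for all $w\in\mathcal V$,

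$$\bar g\ge\gamma\eta,\qquad|\bar b(v^*)|\le C\sqrt L\,\eta\epsilon,\qquad|\bar b(w)|\le C\sqrt L\,\eta,\qquad|\bar h(v^*,w)-T\bar g|\le CL\eta\epsilon.$$

Equation (6) and Lemma 1 now give $|\hat T_{lm}-T|\le CL\epsilon$. For larger $\epsilon$ the same inequality holds because $\hat T_{lm}$ and $T$ both lie in $[0,4K]$.

Take $z=\log(10d^2/\alpha)\le C\log(d/\alpha)$ and sum the failure probabilities over at most $d^2/2$ pairs. This proves (a), and Lemma 2 gives (b).

For (c), we have $g=\mathbf 1_A$ and all its derivatives vanish. The event $A$ is independent of the centered $D$, so (8) holds without normality, and $Eg=\eta$. The moment condition gives $\sigma_{jj}\le K$ and $Ee^{D^2/(4K)}\le2$. By independence, Step 4 holds with $Y=\mathbf 1_A(1+D^2)$ and with $L$ replaced by $1$. Step 5 is unchanged. ∎

### Proof of Theorem 2

We use a standard testing argument. Let $P_0,\dots,P_J$ be laws of one sample, with $J\ge1$ and

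$$n\,\chi^2(P_j,P_0)\le\log(2J)\quad\text{for all }j,\tag{9}$$

where $\chi^2$ denotes the chi-square divergence. There cannot be disjoint events $B_0,\dots,B_J$ with $P_j^n(B_j)\ge3/4$ for every $j$. Otherwise some $j\ge1$ would have $P_0^n(B_j)\le1/(4J)$, and Cauchy–Schwarz would give

$$\frac9{16}\le\{1+\chi^2(P_j,P_0)\}^nP_0^n(B_j)\le\frac12.$$

Suppose that any two of the targets differ by at least $\epsilon$ in an entry that counts toward the loss under every $P_j$. Then every estimator has error at least $\epsilon/2$ with probability at least $1/4$ under some $P_j$. Revealing extra variables can only increase the divergence, so we may do so when checking (9).

**First construction.** Let $J=\lfloor d/2\rfloor$, $s_i=1$, and all $c_j=0$. Let $U_i$ contain all taxa with probability $2\delta$, and be empty otherwise. Under $P_0$ take $\Sigma=I$. Under $P_j$ give taxa $2j-1$ and $2j$ correlation $\epsilon\le1/2$.

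Each reading is positive with probability above $3/4$. Hence every pair lies in $\mathcal E$, whether the limits are $0$ or $-\infty$, and Assumptions 1–3 hold. Revealing $U_i$, and revealing $a_i$ when $U_i$ is nonempty, gives

$$\chi^2(P_j,P_0)\le\frac{2\delta\epsilon^2}{1-\epsilon^2}\le3\delta\epsilon^2.$$

Thus (9) holds with $\epsilon=\min\{1/2,\sqrt{\log(2J)/(3n\delta)}\}$. This gives the rate $\min\{1,\sqrt{\log d/(n\delta)}\}$ for both $\Sigma$ and $R$. It proves the last assertion of the theorem. It also proves the first two when $\delta>1/120$, since $L$ is then bounded.

**Second construction.** Let $\delta\le1/120$ and $\eta=18\delta$. Define $\theta$ by $P\{N(0,1)>\theta\}=\eta$, so that $\theta>1$. With $\phi$ the standard normal density, the Mills ratio bound gives $\phi(\theta)\le2\theta\eta$. Consequently $\theta^2\ge\gamma L$.

Let $1\le J\le J_0=\lfloor(k+1)/2\rfloor$. Call the first $2J$ taxa *rare* and group them into pairs $\{2j-1,2j\}$. Call the other taxa *common*.

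Under $P_0$, take $\Sigma=I$, with taxon effect $-\theta$ for rare taxa and $0$ for common taxa. Independently of $a_i$, each sample has one of three equally likely types.

1. $s_i=0$, and $U_i$ contains the common taxa and the odd-numbered rare taxa.
2. $s_i=0$, and $U_i$ contains the common taxa and the even-numbered rare taxa.
3. $U_i$ is one of the $J$ rare pairs, chosen uniformly, and $s_i\sim N(\theta,1)$.

For $0<\epsilon\le1/4$, the law $P_j$ changes only what concerns pair $j$:

- Its covariance block becomes $I_2-\epsilon\mathbf 1\mathbf 1^{\mathsf T}$, and its taxon effects become $-\theta(1-\epsilon)$.
- In types 1 and 2, its member is kept in $U_i$, independently, with probability $\sqrt{1-\epsilon}\,e^{-\epsilon\theta^2/2}\le1$.
- When type 3 selects this pair, $s_i\sim N(\theta(1-\epsilon),\,1+\epsilon)$.

Assumptions 1 and 2 hold. The variances in pair $j$ change by $\epsilon$, and its correlation changes by $\epsilon/(1-\epsilon)$.

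In type 3, the two log readings have law $N(0,I_2+\mathbf 1\mathbf 1^{\mathsf T})$ under every hypothesis. In types 1 and 2 the taxa are observed independently, and the law of only one of them changes. On $x>0$, the subdensity of its detected reading changes from $f_0(x)=\phi(x+\theta)$ to

$$f_1(x)=e^{-\epsilon\theta^2/2}\,\phi\!\left(\frac{x+\theta(1-\epsilon)}{\sqrt{1-\epsilon}}\right)=f_0(x)\exp\left\{-\frac{\epsilon x^2}{2(1-\epsilon)}\right\}.$$

Therefore $0\le f_0-f_1\le\frac23\epsilon x^2f_0$. Since $f_0(x)\le2\theta\eta e^{-\theta x}$,

$$\int_0^\infty x^2f_0\le\frac{4\eta}{\theta^2},\qquad\int_0^\infty x^4f_0\le\frac{48\eta}{\theta^4}.$$

The first bound gives $\int f_1\ge\eta/3$. Every rare–common pair is thus co-detected with probability at least $\frac13\cdot\frac\eta3\cdot\frac12=\delta$. Every common–common pair is co-detected with probability $1/6$. A common taxon has no exceptional partner, and a rare taxon has at most $2J-1\le k$. So Assumption 3 holds.

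Reveal the type and, in type 3, the selected pair. Including the atom for nondetection, and bounding it by Cauchy–Schwarz, we get

$$\chi^2(P_j,P_0)\le\int\frac{(f_0-f_1)^2}{f_0}+\frac{\{\int(f_0-f_1)\}^2}{1-\eta}\le2\int\frac{(f_0-f_1)^2}{f_0}\le\frac{96\,\epsilon^2\eta}{\theta^4}.$$

Hence (9) holds with

$$\epsilon=\min\left\{\frac14,\ \theta^2\sqrt{\frac{\log(2J)}{96\,n\eta}}\right\}\ge\gamma\min\left\{1,\ L\sqrt{\frac{\log(2J)}{n\delta}}\right\}.$$

For $\Sigma$, take $J=J_0$ and use the diagonal entries. Since $\log(2J_0)\ge\gamma\log d$, the first assertion follows.

For $R$, take $J=\min\{J_0,\lfloor1/(9\delta)\rfloor\}$. Two centered jointly normal variables with correlation $1/2$ are both positive with probability $1/3$. Each designated rare pair is therefore co-detected with probability $1/(9J)\ge\delta$, and lies in $\mathcal E$ under every hypothesis. Here $\log(2J)\ge\gamma\min(L,\log d)$. Taking the larger of this bound and the bound from the first construction proves the second assertion. ∎

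### Proof of Theorem 3

Fix $(l,m)\in\mathcal E$, and write $T=T_{lm}$. The vector $v^*=\Sigma(e_l-e_m)$ lies in the modified set $\mathcal V$. The modified function $S$ is symmetric, and Step 1 above applies unchanged. We may therefore center $D_i$ and use (6) with $\tilde b$ and $\tilde h$. The margin in the definition of $\mathcal E$ gives $Eg\ge\delta$.

**Means.** Conditionally on $(N_i,U_i)$, the weight $g_i$ is a twice continuously differentiable function of $a_i$, with the bounded derivatives (5). So (8) holds for $b_i$ and $h_i$ computed with the true $p_i$. For $w\in\mathcal V$, the two constraints defining $\mathcal V$ give

$$\sum_j(p_{ij}-\tilde p_{ij})|w_j|\le2K\zeta_i.$$

By (5), it follows that

$$|\tilde b_i(w)-b_i(w)|\le C\zeta_i,\qquad|\tilde h_i(v^*,w)-h_i(v^*,w)|\le C(1+|D_i|)\zeta_i.$$

Cauchy–Schwarz then gives, for all $w\in\mathcal V$,

$$|E\tilde b(v^*)|\le C\zeta,\qquad|E\{\tilde h(v^*,w)-Tg\}|\le C\zeta,\qquad|E\tilde b(w)|\le C.\tag{10}$$

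**Fluctuations.** Let $X_i(w)$ be any of $g_i$, $\tilde b_i(w)$ and $\tilde h_i(v^*,w)-Tg_i$. By (5), $X_i(w)=X_i(0)+W_i\cdot w$, where

$$|X_i(0)|\le C(1+D_i^2),\qquad|W_{ij}|\le C(1+|D_i|)\big(p_{ij}+\mathbf 1\{j\in\{l,m\}\}\big).$$

For $1\le z\le n$, Bernstein's inequality bounds the deviation of $\bar X(0)$ by $C\sqrt{z/n}$, except with probability $2e^{-z}$. The linear part deviates by at most $2KF/n$ on $\mathcal V$, where

$$F=\Big\|\sum_i(W_i-EW_i)\Big\|_1.$$

To bound $EF$, put $\pi_j=e^{c_j}/\sum_ue^{c_u}$. By Jensen's inequality,

$$p_{ij}=\frac{\pi_je^{a_{ij}}}{\sum_u\pi_ue^{a_{iu}}}\le\pi_j\exp(a_{ij}-\pi\cdot a_i).$$

The exponent is centered normal with variance at most $4K$, so $Ep_{ij}^4\le e^{32K}\pi_j^4$. Hence, by Cauchy–Schwarz,

$$EF\le\sum_j\Big(\sum_iEW_{ij}^2\Big)^{1/2}\le C\sqrt n\,\Big(2+\sum_j\pi_j\Big)\le C\sqrt n.$$

For the deviation of $F$ we use Yurinskii's martingale argument [17]. Let $\Delta_i$ be the martingale differences of $F$ obtained by revealing the samples one at a time. Replacing $W_i$ by zero, while keeping $EW_i$, produces a variable that is independent of sample $i$ and differs from $F$ by at most $\|W_i\|_1$. Therefore

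$$|\Delta_i|\le\|W_i\|_1+E\|W_i\|_1\le C(1+|D_i|).$$

The variable $D_i$ is independent of the earlier samples and is normal with variance at most $4K$. Thus the conditional expectation of $e^{x\Delta_i}$ given the earlier samples is at most $e^{Cx^2}$ for every real $x$. Chernoff's bound gives $F\le C\sqrt{nz}$, except with probability $e^{-z}$.

**Conclusion.** With probability at least $1-9e^{-z}$, all three averages are within $C\sqrt{z/n}$ of their means, uniformly over $\mathcal V$. If $\sqrt{z/n}\le\gamma\delta$ for a sufficiently small $\gamma$, then $\bar g\ge\delta/2$. Equations (6) and (10) and Lemma 1 then give

$$|\hat T_{lm}-T|\le C\delta^{-2}\big(\sqrt{z/n}+\zeta\big).$$

For larger $z$, this inequality follows from clipping. Take $z=\log(10d^2/\alpha)$, sum the failure probabilities over pairs, and apply Lemma 2. ∎
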